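# RESIDUAL AND ERROR CURVES OF ORTHOGONALIZATION METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** On given nested search spaces one orthogonalization method minimizes the residual and another minimizes the error. If the quotient of their convergence curves varies by the factor $\nu$, then the matrix has condition number at least $\nu$. We prove the sharp converse. Any two non-increasing curves that first vanish in step $n$ occur together, on the Krylov spaces of a complex matrix of order $n$ with condition number at most $\Gamma(\nu)=\exp\mu(1/\nu)<4\nu$. Here $\mu$ is the modulus of the Grötzsch ring. For every $\nu>1$, explicit curves of growing length show that $\Gamma(\nu)$ cannot be lowered, whatever nested search spaces are used. For real matrices we obtain the bound $55\nu$.

If the eigenvalues are prescribed and the condition number is left free, there is exactly one obstruction, and it concerns the sum of the reciprocal eigenvalues. The function $\Gamma$ also gives the worst-case condition number that a complex preconditioner needs in order to produce two given curves for right and left preconditioned GMRES.

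**Key words.** orthogonalization methods, minimum error, minimum residual, prescribed convergence, condition number, Krylov methods.

**AMS subject classification.** 65F10, 65F35, 47A57

**Contents.** 1. Background. 2. Attainable pairs. 3. The condition number. 4. The eigenvalues. 5. Preconditioning. 6. Conclusion.

## 1. Background.

Consider a linear system
$$Ax=b \tag{1}$$
with a non-singular matrix $A\in\mathbb C^{n\times n}$, $n\ge2$. We write $\|\cdot\|$ for the Euclidean norm, $\operatorname{cond}(A)=\|A\|\,\|A^{-1}\|$ for the condition number, and $u_1,u_2,\dots$ for the unit vectors. Further, $U_k=\operatorname{span}(u_1,\dots,u_k)$. An initial guess $x_0$ has the error $e_0=x_0-x$ and the residual $r_0=Ae_0$. The Krylov spaces are $K_k(A,r_0)=\operatorname{span}(r_0,\dots,A^{k-1}r_0)$.

### 1.1. Residual and error curves.

Let $V_0\subset V_1\subset\dots\subset V_n$ be search spaces with $\dim V_k=k$. An exact orthogonalization method in the sense of Weiss [11] selects $x_k\in x_0+V_k$ so that $r_k=Ax_k-b$ is orthogonal to $ZV_k$, where $Z$ is an auxiliary matrix. The choice $Z=A^{-*}$ minimizes the error, and $Z=A$ minimizes the residual; see Theorem 4 and Table 2 of [11] for the real case. The two methods produce the curves
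$$\varepsilon_k=\min_{v\in V_k}\|e_0+v\|,\qquad \rho_k=\min_{v\in V_k}\|r_0+Av\|. \tag{2}$$
For $V_k=K_k(A,r_0)$, the second curve belongs to GMRES [9], and the first is the smallest error that any method on these spaces can reach.

Inequality (43) of [11] connects residuals and errors through the condition number, and Weiss uses it to argue for error-minimizing methods. For the curves (2) the same reasoning shows that $\rho_k/\varepsilon_k$ lies between the extreme singular values of $A$. Hence
$$\frac{\rho_j/\varepsilon_j}{\rho_k/\varepsilon_k}\le\operatorname{cond}(A) \tag{3}$$
for any two steps before termination.

We ask how much (3) leaves out. It ignores that the spaces are nested, that both curves are optimal, and that $A$ itself generates the spaces. For complex matrices all of this together is worth less than a factor 4, and the constant 4 is best possible. Corollary 7 gives the exact answer.

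### 1.2. Prescribed convergence.

Greenbaum, Pták and Strakoš [4] showed that every non-increasing curve is a GMRES curve, with arbitrary nonzero eigenvalues. All such systems are parametrized in [2]. Meurant [7] prescribes the residual norms and the energy norms of the errors for the cg method.

The closest work is that of Matalon and Spillane [6]. They prescribe two curves at once, for GMRES and weighted GMRES, or for right and left preconditioned GMRES, and they give a necessary and sufficient condition on the weight. Their weight can be chosen separately from the matrix that generates the Krylov spaces. In (2) a single matrix plays both roles. We also seek an explicit bound for its condition number that does not depend on $n$.

The problem will be reduced to mapping one vector to another by a triangular matrix. The smallest *norm* of such a matrix was found by Lance [5]. Here the norm of the inverse has to be controlled at the same time, and we know of no earlier sharp result for this two-sided problem.

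## 2. Attainable pairs.

DEFINITION 1. *A pair of length $n$ consists of two sequences*
$$\varepsilon_0\ge\dots\ge\varepsilon_{n-1}>\varepsilon_n=0,\qquad \rho_0\ge\dots\ge\rho_{n-1}>\rho_n=0 .$$

- *Its spread $\nu$ is the maximum of the left-hand side of (3) over $0\le j,k<n$.*
- *It is attained by $A\in\mathbb C^{n\times n}$ if (2) holds for some $e_0$, with $r_0=Ae_0$ and $V_k=K_k(A,r_0)$.*
- *It is attained with real data if $A$ and $e_0$ can be taken real.*

To a pair we assign three non-negative vectors $g,h,y\in\mathbb R^n$ by
$$g_k^2=\varepsilon_{k-1}^2-\varepsilon_k^2,\qquad h_k^2=\rho_{k-1}^2-\rho_k^2,\qquad y_k^2=\rho_{k-1}^{-2}-\rho_{k-2}^{-2}, \tag{4}$$
where $\rho_{-1}^{-2}=0$. Note that $g_n$, $h_n$ and $y_1$ are positive.

The first lemma is a form of the known relation between Galerkin and minimal residuals [3].

LEMMA 2. *Let $r_0\in U_1$ and $\tilde y\in\mathbb C^n$ satisfy $\tilde y^*r_0=1$. Put $W_k=U_{k+1}\cap\tilde y^\perp$ for $0\le k<n$. Then*
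$$U_{k+1}=\operatorname{span}(r_0)\oplus W_k,\qquad \operatorname{dist}(r_0,W_k)^{-2}=\sum_{j=1}^{k+1}|\tilde y_j|^2. \tag{5}$$

*Proof.* The first statement holds because $\tilde y^*r_0\ne0$. Moreover, $r_0+W_k=\{v\in U_{k+1}:\tilde y^*v=1\}$. The length of the shortest vector in this set follows from the Cauchy–Schwarz inequality. □

LEMMA 3. *For a pair and a number $\kappa\ge1$ the following statements are equivalent.*

*(a) The pair is attained by a matrix with condition number $\kappa$.*

*(b) The pair satisfies (2) for a matrix with condition number $\kappa$, some $e_0$, and some nested spaces with $\dim V_k=k$.*

*(c) There is an upper triangular matrix $R$ with $Rg=h$ and $\operatorname{cond}(R)=\kappa$.*

*If $R$ in (c) is real, then (a) holds with real data.*

*Proof.* Assume (a). If $\dim K_n(A,r_0)<n$, then $K_{n-1}(A,r_0)$ is invariant under $A$, which gives $\rho_{n-1}=0$. This is excluded, so (b) holds.

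Assume (b). Choose unitary matrices $V$ and $W$ whose first $k$ columns span $V_k$ and $AV_k$, respectively, for all $k$. By (2) the entries of $V^*e_0$ and $W^*r_0$ have the moduli $g_k$ and $h_k$. After multiplying the columns by unimodular numbers we have $V^*e_0=g$ and $W^*r_0=h$. Then $R=W^*AV$ satisfies (c).

Assume (c). Apply Lemma 2 with $r_0=\rho_0u_1$ and $\tilde y=y$, so that $\operatorname{dist}(r_0,W_k)=\rho_k$. There is therefore a real orthogonal matrix $W$ with $W^Tr_0=h$ whose first $k$ columns span $W_k$ for all $k<n$. Put $A=WR$ and $e_0=g$. Then $\operatorname{cond}(A)=\kappa$, $Ae_0=r_0$, and $AU_k=W_k$ for $k<n$. Induction with (5) gives $K_k(A,r_0)=U_k$, and (2) follows. □

In particular every pair is attained, because $g_n,h_n>0$ allows us to satisfy $Rg=h$ by changing the last column of the unit matrix.

In (a) one may also use the spaces $\operatorname{span}(A^*z,\dots,(A^*)^kz)$ of the generalized minimum error methods [10, 11], with a suitable $z$. On these spaces both iterates in (2) can be computed. Indeed, let $C$ be the cyclic shift $u_k\mapsto u_{k+1}$, take a QR factorization $R^{-*}C=QR_1$, and put $A=Q^*R$ and $e_0=g$. Then $A^*=CR_1^{-1}$ is an unreduced upper Hessenberg matrix. Hence $z=A^{-*}u_1$ generates the spaces $U_k$, and (2) holds.

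## 3. The condition number.

Let $\mathcal K(t)=\int_0^{\pi/2}(1-t^2\sin^2\theta)^{-1/2}d\theta$. For $0<t<1$ and $\nu>1$ define
$$\mu(t)=\frac\pi2\,\frac{\mathcal K(\sqrt{1-t^2})}{\mathcal K(t)},\qquad \Gamma(\nu)=\exp\mu(1/\nu). \tag{6}$$
We use the following standard facts [1, Chapter 5]. The function $\mu$ decreases strictly from $\infty$ to $0$. It satisfies $\mu(t)<\log(4/t)$, and the difference tends to zero as $t\to0$. Landen's identity states that $\mu(2\sqrt t/(1+t))=\mu(t)/2$. In particular,
$$\Gamma(\nu)<4\nu,\qquad \lim_{\nu\to\infty}\Gamma(\nu)/\nu=4. \tag{7}$$
Pairs of spread 1 are trivial, since $R$ can then be a multiple of the unit matrix.

### 3.1. A conformal map.

The upper and the lower bound come from the same ellipse. Fix $\kappa>1$ and let
$$\Omega=\Big\{\zeta\in\mathbb C:\ |\zeta|+|1-\zeta|<\tfrac12(\kappa+\kappa^{-1})\Big\}. \tag{8}$$
Let $\varphi$ be the conformal map of the unit disc onto $\Omega$ with $\varphi(0)=0$ and $q:=\varphi^{-1}(1)>0$. It extends to a homeomorphism of the closures. By uniqueness it is real on $(-1,1)$, and it is increasing there.

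The involution $B(z)=(q-z)/(1-qz)$ exchanges $0$ and $q$. Thus $1-\varphi\circ B$ has the properties that define $\varphi$, and
$$\varphi\circ B=1-\varphi. \tag{9}$$

To compute $q$, define $l$ by $\mu(l)=2\log\kappa$. By Schwarz's formula [8, Chapter VI], the function
$$\zeta\mapsto\sqrt l\,\operatorname{sn}\Big(\frac{2\mathcal K(l)}{\pi}\arcsin(2\zeta-1);\,l\Big)$$
maps $\Omega$ conformally onto the disc and sends the foci $0,1$ to $-\sqrt l,\sqrt l$. Hence $q=2\sqrt l/(1+l)$, and Landen's identity gives
$$\kappa=\Gamma(1/q). \tag{10}$$

### 3.2. The upper bound.

As in interpolation theory, a *couple* is a vector space $X$ with two equivalent Hilbert norms $|\cdot|$ and $|\cdot|'$. The couple $X^\flat$ is the same space with the two norms exchanged. Direct sums are taken orthogonal in both norms. An *isometry* is a linear bijection that preserves both norms.

A *reduction* is a linear surjection $T$ between couples, with one-dimensional kernel, such that each norm of $Tv$ equals the distance of $v$ from $\ker T$ in the corresponding norm. A product of $k$ reductions has a kernel of dimension $k$, and the norms of an image are again the distances from this kernel. A reduction will represent one iteration step.

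The next lemma provides a couple that reproduces itself, with exchanged norms, in one step.

LEMMA 4. *Let $\kappa>1$ and let $q$ be given by (10). There are a couple $X$ with*
$$\kappa^{-1/2}|v|\le|v|'\le\kappa^{1/2}|v|\qquad(v\in X), \tag{11}$$
*vectors $f,d\in X$, an isometry $\Sigma:X\to X$ and a reduction $T:X\to X^\flat$ such that*
$$|f|=1,\quad |f|'=q^{-1/2},\qquad \Sigma^2=I,\quad\Sigma f=d,\qquad Td=0,\quad Tf=q^{1/2}f. \tag{12}$$
*This holds over the real and over the complex numbers.*

*Proof.* The function $\varphi(z)/z$ has no zeros in the closed disc and is positive on $(-1,1)$. Let $s$ be its square root with $s(0)>0$, and put $c=s\circ B$. By (9),
$$zs^2=\varphi,\qquad Bc^2=1-\varphi,\qquad s(q)=c(0)=q^{-1/2}.$$
Define
$$S(z)=\begin{pmatrix}c&s\\-zs&Bc\end{pmatrix},\qquad \Pi(z)=\begin{pmatrix}0&1\\z&0\end{pmatrix}.$$
Then $\det S=1$. For $|z|=1$ the squared Frobenius norm of $S(z)$ is $2|\varphi|+2|1-\varphi|=\kappa+\kappa^{-1}$, so its singular values are $\kappa^{\pm1/2}$. Thus $S$ and $S^{-1}$ are analytic in the disc and bounded in norm by $\kappa^{1/2}$.

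*The couple.* Let $X=\ell^2\otimes\mathbb C^2$, with its usual norm $|\cdot|$. For a bounded analytic matrix function $F=\sum_{j\ge0}F_jz^j$, let $\hat F$ be the block Toeplitz operator $(\hat Fv)_i=\sum_jF_jv_{i+j}$. The map $F\mapsto\hat F$ is multiplicative, and $\|\hat F\|\le\sup\|F(z)\|$. The unit vectors
$$\gamma_w=\sqrt{1-w^2}\,(1,w,w^2,\dots),\qquad -1<w<1,$$
span a dense subspace of $\ell^2$, and $\hat F(\gamma_w\otimes\xi)=\gamma_w\otimes F(w)\xi$. Put
$$|v|'=|\hat Sv|,\qquad d=\gamma_0\otimes u_1,\qquad f=\gamma_q\otimes u_2 .$$
Then (11) holds, and
$$\hat Sd=q^{-1/2}d,\qquad \hat Sf=q^{-1/2}\,\gamma_q\otimes u_1. \tag{13}$$
This gives the norms of $f$.

*The reduction.* The operator $\hat\Pi$ deletes the first scalar coordinate. It is surjective, and $|\hat\Pi v|$ is the distance of $v$ from $\operatorname{span}(d)$ in the norm $|\cdot|$. Multiplication shows that
$$\Pi S=\begin{pmatrix}-zs&Bc\\ zc&zs\end{pmatrix}=S^{-1}\Pi .$$
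Put $T=\hat\Pi\hat S=\hat S^{-1}\hat\Pi$. It is surjective with kernel $\operatorname{span}(d)$. The number $|Tv|'=|\hat\Pi v|$ is the distance of $v$ from the kernel in the norm $|\cdot|$. By (13), $|Tv|=|\hat\Pi\hat Sv|$ is that distance in the norm $|\cdot|'$. Hence $T$ is a reduction onto $X^\flat$. Moreover,
$$Tf=q^{-1/2}\gamma_q\otimes\Pi(q)u_1=q^{1/2}f .$$

*The isometry.* We have
$$\langle\gamma_w,\gamma_t\rangle=\Big(1-\Big(\frac{w-t}{1-wt}\Big)^2\Big)^{1/2},$$
and this is unchanged when $B$ is applied to $w$ and $t$. Therefore $\gamma_w\mapsto\gamma_{B(w)}$ extends to a unitary involution $H$ of $\ell^2$. Let $J$ be the matrix that exchanges the two coordinates of $\mathbb C^2$, let $D=\operatorname{diag}(1,-1)$, and put $\Sigma=H\otimes J$. Then $\Sigma^2=I$, $\Sigma f=d$, and $\Sigma$ preserves $|\cdot|$. Composition with $B$ exchanges $c$ and $s$, so
$$S(B(w))\,J=\begin{pmatrix}c&s\\ws&-Bc\end{pmatrix}=D\,S(w).$$
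Hence $\hat S\Sigma=(H\otimes D)\hat S$, and $\Sigma$ also preserves $|\cdot|'$.

All these vectors and operators are real, so $\mathbb C$ may be replaced by $\mathbb R$. □

THEOREM 5. *Let $0<\alpha<\beta$, and let a pair satisfy $\alpha\le\rho_k/\varepsilon_k\le\beta$ for $0\le k<n$. Then it is attained by a complex matrix with*
$$\operatorname{cond}(A)\le\Gamma(\beta/\alpha). \tag{14}$$
*The data can be taken real if, for each $k$, either $g_kh_k=0$ or $\alpha\le h_k/g_k\le\beta$.*

*Proof.* Put $\tau=\beta/\alpha$ and use Lemma 4 with $\kappa=\Gamma(\tau)$, that is, $q=1/\tau$. Scaling $A$ scales the residual curve, so we may assume $\alpha=\tau^{-1/2}$ and $\beta=\tau^{1/2}$. The numbers
$$a_k=\frac{\tau\rho_k^2-\varepsilon_k^2}{\tau^2-1},\qquad a_k'=\frac{\tau\varepsilon_k^2-\rho_k^2}{\tau^2-1}$$
are then non-negative, and
$$\varepsilon_k^2=a_k+\tau a_k',\qquad \rho_k^2=\tau a_k+a_k'. \tag{15}$$

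We construct couples $X_k$, vectors $z_k\in X_k$, and reductions $X_{k-1}\to X_k$ that map $z_{k-1}$ to $z_k$. They will have the following properties.

- $X_k$ is a finite direct sum of at least $n+1-k$ copies of $X$, at least $n+1-k$ copies of $X^\flat$, and a remainder.
- The component of $z_k$ in the remainder is zero. Its component in each copy is a real multiple of $f$. We call the square of the coefficient the *mass* of that copy.
- The masses add up to $a_k$ in the copies of $X$, and to $a_k'$ in the copies of $X^\flat$.

By (12) and (15), the two norms of $z_k$ are then $\varepsilon_k$ and $\rho_k$.

For $X_0$ take $n+1$ copies of each kind and no remainder, and choose $z_0$ with the required masses. A real orthogonal transformation among copies of the same kind is an isometry. Before each step we may therefore redistribute the masses within each kind as we please. At least two copies of each kind are available for this.

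Consider step $k$, and put $\delta=a_{k-1}-a_k$ and $\delta'=a'_{k-1}-a'_k$. Then $\delta\le a_{k-1}$, $\delta'\le a'_{k-1}$, and
$$\delta+\tau\delta'=g_k^2\ge0,\qquad \tau\delta+\delta'=h_k^2\ge0. \tag{16}$$

*Case 1: $\delta\ge0$ and $\delta'\ge0$.* Give one copy of $X$ the mass $\delta$ and one copy of $X^\flat$ the mass $\delta'$. In the sum of these two copies, factor out a line that contains $(\sqrt\delta f,\sqrt{\delta'}f)$. The image of this component is zero, and the quotient becomes part of the remainder. The remaining masses add up to $a_k$ and $a'_k$.

*Case 2: $\delta'<0$.* By (16) we have $\delta\ge-\tau\delta'>0$. Choose $\theta\in[0,\pi/2)$ with $\cos^2\theta=-\tau\delta'/\delta$. As a unitary involution, $\Sigma$ is self-adjoint for both inner products. Hence $\cos\theta\,I+i\sin\theta\,\Sigma$ is an isometry. Give one copy of $X$ the mass $\delta$, and apply to it first this isometry and then $T$:
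$$\sqrt\delta\,f\ \mapsto\ \sqrt\delta\,(\cos\theta\,f+i\sin\theta\,d)\ \mapsto\ \sqrt{\delta/\tau}\,\cos\theta\,f=\sqrt{-\delta'}\,f .$$
The copy has become a copy of $X^\flat$ with mass $-\delta'$. The totals are again $a_k$ and $a_k'$.

*Case 3: $\delta<0$.* This is Case 2 with the two norms exchanged, since $T$ is also a reduction from $X^\flat$ to $X$.

Now let $V_k\subset X_0$ be the kernel of the product of the first $k$ reductions. These spaces are nested, $\dim V_k=k$, and the two distances of $z_0$ from $V_k$ are $\varepsilon_k$ and $\rho_k$. In particular $z_0\in V_n$.

For each of the two norms choose an orthonormal basis of $V_n$ whose first $k$ vectors span $V_k$ for all $k$, and in which $z_0$ has non-negative coordinates. These coordinate vectors are $g$ and $h$. The change of coordinates $R$ is upper triangular and satisfies $Rg=h$. Inequality (11) holds on $X^\flat$ as well, and hence on $X_0$. Thus $\operatorname{cond}(R)\le\kappa$, and Lemma 3 gives (14).

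Finally, Case 1 occurs exactly when $\alpha g_k\le h_k\le\beta g_k$. Under the additional assumption, Case 2 therefore occurs only with $g_k=0$, and Case 3 only with $h_k=0$. Then $\theta=0$ by (16), and the whole construction is real. □

### 3.3. The lower bound.

The worst case arises when the two methods stagnate in turn. For $0<p<1$, $m\ge1$ and $n=2m+1$, define the *staircase pair*
$$\varepsilon_k=p^{\lceil k/2\rceil},\qquad \rho_k=p^{\lfloor k/2\rfloor}\qquad(0\le k\le2m). \tag{17}$$
Its spread is $1/p$.

THEOREM 6. *Let $\kappa>1$, and let $\varphi$ be the map of section 3.1. Suppose that the pair (17) satisfies (2) for some nested spaces with $\dim V_k=k$ and a real or complex matrix with $\operatorname{cond}(A)\le\kappa$. Then*
$$1-\varphi(p)\le\frac1{1+m(1-p^2)}. \tag{18}$$
*If $\kappa<\Gamma(1/p)$, this is impossible for all sufficiently large $m$.*

*Proof.* Take $R$ from Lemma 3. Let $E$ be the diagonal matrix with zeros in the positions $1,3,\dots,2m-1$ and ones elsewhere. The residual stagnates in these steps, so $Eh=h$. The matrix $M=R^{-1}ER$ is upper triangular, has the same diagonal as $E$, and satisfies $Mg=g$.

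Let $\|v\|=1$. The Cauchy–Schwarz inequality, followed by the Kantorovich inequality for $R^*R$, gives
$$\begin{aligned}|v^*Mv|+|1-v^*Mv|&=|(R^{-*}v)^*ERv|+|(R^{-*}v)^*(I-E)Rv|\\&\le\|R^{-*}v\|\,\|Rv\|\le\tfrac12(\kappa+\kappa^{-1}).\end{aligned} \tag{19}$$
Define
$$v(z)=\sum_{j=0}^{m-1}z^ju_{2j+1}+\frac{z^m}{\sqrt{1-p^2}}\,u_n,\qquad \psi(z)=\frac{v(1/z)^TMv(z)}{m+(1-p^2)^{-1}} .$$
The denominator equals $v(1/z)^Tv(z)$. Since $M$ is upper triangular, $\psi$ is a polynomial. Its constant term comes from the diagonal of $M$ and equals
$$\psi(0)=\eta:=\frac1{1+m(1-p^2)}<1 .$$
From (17) we get $g=\sqrt{1-p^2}\,v(p)$, and therefore $\psi(p)=1$.

On the unit circle $v(1/z)^T=v(z)^*$, so (19) shows that $\psi(z)\in\overline\Omega$ there. Since $\Omega$ is convex and $\psi$ is not constant, $\psi$ maps the open disc into $\Omega$. Thus $\varphi^{-1}\circ(1-\psi)$ maps the disc into itself and vanishes at $p$. The Schwarz–Pick lemma, applied at $z=0$, gives $\varphi^{-1}(1-\eta)\le p$. This is (18).

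If $\kappa<\Gamma(1/p)$, then $p<q$ by (10), so $\varphi(p)<1$. The right-hand side of (18) tends to zero as $m\to\infty$. □

COROLLARY 7. *For a pair let $\kappa_{\min}$ be the infimum of the condition numbers of the complex matrices that attain it. Fix $\nu>1$. Over all pairs of spread $\nu$ and of arbitrary length,*
$$\inf\kappa_{\min}=\nu,\qquad \sup\kappa_{\min}=\Gamma(\nu). \tag{20}$$

*Proof.* The supremum follows from Theorems 5 and 6. By (3) we have $\kappa_{\min}\ge\nu$. For $\kappa>\nu$ take $n=2$, $R=\operatorname{diag}(\kappa,1)$, $g=(t,1)^T$ and $h=Rg$. The spread is $((\kappa^2t^2+1)/(t^2+1))^{1/2}$, which equals $\nu$ for a suitable $t>0$. Now apply Lemma 3. □

| spread $\nu$, the lower bound from (3) | $1.01$ | $\sqrt2$ | $2$ | $10$ |
|---|---|---|---|---|
| worst case $\Gamma(\nu)$, rounded | $2.09$ | $4.81$ | $7.46$ | $39.9$ |

TABLE 1. *Condition numbers needed for pairs of a given spread*

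Corollary 7 shows how far inequality (43) of [11], applied to the curves (2), can be improved. The curves can force a larger condition number than (3) indicates. For example, two curves that never differ by more than one percent may require a condition number above 2. On the other hand, no lower bound for the condition number of complex matrices that is computed from the two curves can reach $4\nu$, for any pair at all.

### 3.4. Real matrices.

The staircase pairs satisfy the additional assumption of Theorem 5. For the pairs that satisfy it, the bound (14) is therefore sharp with real data too. The other pairs can be treated at the price of a larger constant.

We use Lance's theorem [5] in the following form. If $v,w\in\mathbb C^n$ satisfy $\sum_{j>k}|w_j|^2\le\sum_{j>k}|v_j|^2$ for $0\le k<n$, then $Nv=w$ for some upper triangular $N$ with $\|N\|\le1$. For real vectors $N$ may be replaced by its entrywise real part.

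COROLLARY 8. *Every pair of spread $\nu$ is attained with real data and $\operatorname{cond}(A)<55\nu$.*

*Proof.* Let $\alpha$ and $\beta$ be the smallest and the largest value of $\rho_k/\varepsilon_k$. Obtain $\tilde g$ from $g$ by setting to zero the entries with $h_k>\sqrt2\beta g_k$. Obtain $\tilde h$ from $h$ by setting to zero the entries with $h_k<\alpha g_k/\sqrt2$. Then
$$\sum_{j>k}(g_j-\tilde g_j)^2\le\frac{\rho_k^2}{2\beta^2}\le\frac{\varepsilon_k^2}2,\qquad \sum_{j>k}(h_j-\tilde h_j)^2\le\frac{\alpha^2\varepsilon_k^2}2\le\frac{\rho_k^2}2. \tag{21}$$
Thus $\tilde g$ and $\tilde h$ belong to a pair with $\varepsilon_k^2/2\le\tilde\varepsilon_k^2\le\varepsilon_k^2$ and $\rho_k^2/2\le\tilde\rho_k^2\le\rho_k^2$. This pair satisfies both assumptions of Theorem 5 with the bounds $\alpha/\sqrt2$ and $\sqrt2\beta$. The proof of that theorem yields a real upper triangular $\tilde R$ with $\tilde R\tilde g=\tilde h$ and $\operatorname{cond}(\tilde R)\le\Gamma(2\nu)<8\nu$.

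By (21) and Lance's theorem, a real upper triangular contraction $N$ maps $\tilde g$ to $g-\tilde g$. These vectors have disjoint supports. After multiplying $N$ on both sides by the corresponding coordinate projections, we have $N^2=0$ and
$$\|I\pm N\|\le\left\|\begin{pmatrix}1&1\\0&1\end{pmatrix}\right\|=\frac{1+\sqrt5}2 .$$
Construct $N'$ in the same way from $\tilde h$ and $h$. Then $R=(I+N')\tilde R(I-N)$ is real and upper triangular, $Rg=h$, and
$$\operatorname{cond}(R)<8\Big(\frac{1+\sqrt5}2\Big)^4\nu<55\nu .$$
Lemma 3 completes the proof. □

## 4. The eigenvalues.

We now leave the condition number free. The residual curve alone puts no restriction on the nonzero eigenvalues [4]. The two curves together restrict exactly one function of them. With the vectors (4), put
$$\ell_k=g_ky_k,\qquad L=\ell_1+\dots+\ell_n .$$

THEOREM 9. *A pair is attained by a complex matrix with the nonzero eigenvalues $\lambda_1,\dots,\lambda_n$ if and only if*
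$$2\max_k\ell_k-L\ \le\ \Big|\sum_{j=1}^n\frac1{\lambda_j}\Big|\ \le\ L. \tag{22}$$
*It is attained with real data and these eigenvalues if and only if $\prod_j(\lambda-\lambda_j)$ is a real polynomial and $\sum_j1/\lambda_j=\pm\ell_1\pm\dots\pm\ell_n$ for some choice of signs.*

*Proof.* By the polygon inequality, (22) is equivalent to
$$\sum_{j=1}^n\frac1{\lambda_j}=\sum_{k=1}^n\omega_k\ell_k\quad\text{for some }\omega_k\text{ with }|\omega_k|=1. \tag{23}$$
Write $\chi(\lambda)=\prod_j(\lambda-\lambda_j)=\sum_{j=0}^n\chi_j\lambda^j$. The left-hand side of (23) equals $-\chi_1/\chi_0$.

Let $A$ attain the pair and have these eigenvalues. After a unitary change of basis, $K_k(A,r_0)=U_k$. Define $\tilde y$ by $\tilde y^*r_0=1$ and $\tilde y^*A^jr_0=0$ for $1\le j<n$. Then $AU_k=W_k$ in the notation of Lemma 2, so $|\tilde y_k|=y_k$. The entries of $e_0$ have the moduli $g_k$. The Cayley–Hamilton theorem gives
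$$\chi_0e_0+\chi_1r_0+\sum_{j=1}^{n-1}\chi_{j+1}A^jr_0=0 .$$
Multiplication by $\tilde y^*$ yields $-\chi_1/\chi_0=\tilde y^*e_0$, which is (23). For real data we may take $\omega_k=\pm1$.

Conversely, assume (23). Put $r_0=\rho_0u_1$ and $e_0=\sum_k\omega_kg_ku_k$, and take $W_k$ from Lemma 2 with $\tilde y=y$. By (23), the vector $v=\chi_0e_0+\chi_1r_0$ lies in $y^\perp=W_{n-1}$. It does not lie in $U_{n-1}$, because $\chi_0g_n\ne0$. Choose $z_j\in W_j\setminus W_{j-1}$ for $1\le j\le n-2$, and put
$$z_{n-1}=-v-\sum_{j=1}^{n-2}\chi_{j+1}z_j\ \in\ W_{n-1}\setminus W_{n-2}.$$
The first $n$ members of the sequence $e_0,r_0,z_1,\dots,z_{n-1}$ form a basis. Let $A$ map each of them to its successor. In this basis $A$ is the companion matrix of $\chi$. Moreover, $K_k(A,r_0)=U_k$, and $AU_k=W_k$ for $k<n$. Hence $A$ attains the pair. If $\chi$ and the $\omega_k$ are real, all choices can be made real. □

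The value $\rho_{n-1}$ enters only $\ell_n$, and $\ell_n$ runs through $[0,\infty)$ as $\rho_{n-1}$ runs through $(0,\rho_{n-2}]$. If this single value is left free, then (23) can always be satisfied. The rest of the residual curve, the whole error curve and all eigenvalues can therefore be prescribed together.

## 5. Preconditioning.

Weiss [11, section 5.5] observes that preconditioning changes the norm in which a method is optimal. For a non-singular preconditioner $P$, right and left preconditioned GMRES produce the curves
$$\varepsilon_k=\min_\pi\|\pi(AP)r_0\|,\qquad \rho_k=\min_\pi\|P\,\pi(AP)r_0\|, \tag{24}$$
respectively. Here $\pi$ runs through the polynomials of degree at most $k$ with $\pi(0)=1$.

COROLLARY 10. *Let a pair of length $n$ and spread $\nu>1$ be given, together with $n$ nonzero complex numbers. There are complex $A$, $P$ and $r_0$ such that (24) holds, $AP$ has the given numbers as eigenvalues, and $\operatorname{cond}(P)\le\Gamma(\nu)$. No smaller bound is valid for all pairs of spread $\nu$, even if the eigenvalues are left free.*

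*Proof.* Put $C=AP$. The curves (24) are the curves (2) with $A$, $e_0$, $V_k$ replaced by $P$, $r_0$, $CK_k(C,r_0)$. These spaces have dimension $k$ because $\varepsilon_{n-1}>0$. The last assertion therefore follows from Theorem 6.

For the first assertion take $P=R$ from the proof of Theorem 5, and $r_0=g$. Following [4], let $C$ be the companion matrix of the prescribed characteristic polynomial with respect to the basis $g,u_1,\dots,u_{n-1}$. Then $CK_k(C,g)=U_k$, and $A=CP^{-1}$ satisfies (24). □

That any two curves are possible in (24) is due to Matalon and Spillane [6]. Corollary 10 adds the sharp bound for the condition number of the preconditioner. In the language of weighted GMRES, the weight $P^*P$ has condition number at most $\Gamma(\nu)^2<16\nu^2$, and the constant 16 cannot be lowered.

## 6. Conclusion.

For complex matrices, the elementary bound (3) describes the joint behavior of the minimum residual and minimum error methods up to a factor less than 4 in the condition number. The exact worst case for spread $\nu$ is $\exp\mu(1/\nu)$, and it is approached by long runs of alternating stagnation. Krylov spaces allow the same pairs as arbitrary nested search spaces. Of the spectrum, the two curves restrict only the trace of $A^{-1}$.

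Two questions remain open. For real data and unrestricted pairs the worst case lies between $\Gamma(\nu)$ and $55\nu$, and we have not determined its value. We have also not characterized the pairs that occur when the eigenvalues and the condition number of $A$ are prescribed at the same time.
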